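# A Logarithmic Speed Limit for Quantized Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much progress the hierarchical algorithm QHetFed can make between two cloud aggregations when the loss is smooth and satisfies the Polyak–Łojasiewicz (PL) inequality. Existing guarantees shrink the learning rate until a whole global iteration is worth about one gradient step. We show that the true worst-case gain from $\tau$ intra-set iterations is logarithmic. With condition number $\kappa$, $n$ devices per set, device quantization variance $q_1$, and an accurate backhaul, the best learning rate reduces the optimality gap by the factor $\exp(-(1+o(1))\ln(n\tau/q_1)/\kappa)$ per global iteration. Slightly larger learning rates can stall for arbitrarily long, even with identical data and exact gradients. For strongly convex losses, or without quantization, the gain is linear in $\tau$.

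## I. Introduction

Hierarchical federated learning (FL) saves costly cloud aggregations by letting sets of devices train with nearby edge servers in between. In the QHetFed algorithm of Azimi-Abarghouyi and Fodor [1], each set performs $\tau$ steps with quantized, aggregated gradients. Each device then performs $\gamma$ steps alone, and the cloud averages the resulting models.

For an $L$-smooth loss with PL constant $\delta$, the contraction factor given in [1] is $1-\mu(\tau+\gamma)\delta$, where $\mu$ is the learning rate. This suggests a speed proportional to $\tau+\gamma$. However, the accompanying conditions force $\mu L(\tau+\gamma)\le2$. The factor is therefore never below $1-2\delta/L$, however much the sets compute.

In this paper, we ask how far this restriction can be relaxed. The answer depends on the precision of the quantizers. Quantization errors separate the sets, negative curvature amplifies the separation, and the cloud then averages distant models. We locate the point at which this stops the learning.

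### A. State of the Art

The analyses of quantized hierarchical FL in [1], [2], and the multi-layer extension [3], keep the product of $\mu L$ and the number of steps per global iteration bounded. In single-cell FL with compression, the PL guarantee of [4] likewise uses a number of rounds proportional to $\kappa=L/\delta$. A recent discussion of the same restriction for drift-corrected methods appears in [5].

For convex losses and identical data, learning rates of order $1/L$ are admissible [6], and lower bounds for local SGD on convex losses are developed in [7], [8]. On one machine, the PL inequality gives gradient descent the same type of rate as strong convexity [9], also under noise proportional to the gradient [10]. The PL lower bound of [11] counts gradient evaluations, so it leaves room for a linear gain from local work.

Averaging is known to fail on some non-convex problems with separated minimizers [12], and sensitivity to training noise has been linked experimentally to loss barriers between models [13]. We are not aware of an earlier matching threshold, or a stalling result, under the PL inequality.

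Our proofs borrow three ideas: the expansion bound for gradient steps [14], chains of sequentially activated coordinates [15], and obtaining the PL inequality from residuals with a uniformly surjective Jacobian [16].

### B. Contributions

*Convergence Analysis:* We prove linear convergence for learning rates that exceed those of [1] by an unbounded factor.

*Matching Converse:* We construct PL losses on which the cloud aggregation undoes the progress of every global iteration. The two results identify the best worst-case speed, including its leading constant.

*System Optimization:* We give in closed form the number of intra-set iterations that maximizes the leading term of this speed under a deadline.

*Insights:* With $C$ sets, the device quantizer limits the gain to $\ln(n\tau/q_1)$, while a backhaul quantizer of variance $q_2$ limits it to order $C/q_2$. The logarithmic limit also holds for ordinary local SGD.

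## II. Speed Limit of the Hierarchical Scheme

### A. Learning Algorithm

There are $C$ sets of $n$ devices each. Device $k$ of set $l$ has loss $F_k^l$, and the global loss $F$ has minimum value $F^*$. In global iteration $t=0,1,\dots$, every set starts from $\mathbf w^l=\mathbf w_t$ and repeats $\tau\ge1$ times
$$\mathbf w^l\leftarrow\mathbf w^l-\frac{\mu}{n}\sum_kQ_1\big(\nabla F_k^l(\mathbf w^l,\boldsymbol\xi_k^l)\big),$$
where $\boldsymbol\xi_k^l$ is a mini-batch of size $B$. Each device then takes $\gamma\ge1$ stochastic gradient steps from $\mathbf w^l$ and reaches $\mathbf w_k^l$. The edge servers and the cloud compute
$$\mathbf w_{t+1}^l=\mathbf w^l+\frac1n\sum_kQ_1(\mathbf w_k^l-\mathbf w^l),\qquad \mathbf w_{t+1}=\mathbf w_t+\frac1C\sum_lQ_2(\mathbf w_{t+1}^l-\mathbf w_t).$$
Every mini-batch and quantizer call uses fresh randomness.

**Assumption 1 (Quantizers):** For $i=1,2$ and all $\mathbf x$, $\mathbb EQ_i(\mathbf x)=\mathbf x$ and $\mathbb E\|Q_i(\mathbf x)-\mathbf x\|^2\le q_i\|\mathbf x\|^2$.

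### B. Convergence Analysis

The remaining assumptions are also those of [1].

**Definition 1.** The data heterogeneity is $G=\max_{k,l}\sup_{\mathbf w}\|\nabla F_k^l(\mathbf w)-\nabla F(\mathbf w)\|$.

**Assumption 2 (Smoothness):** $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (Gradient Noise):** Mini-batch gradients are unbiased and have variance at most $\sigma^2/B$.

**Assumption 4 (PL Inequality):** $\|\nabla F(\mathbf w)\|^2\ge2\delta(F(\mathbf w)-F^*)$ for all $\mathbf w$, where $0<\delta\le L$.

We write
$$K=\tau+\gamma,\quad \eta=\mu L,\quad \rho=\frac{q_1}{n},\quad \nu=\rho\eta\min\{1,\eta\tau\},\quad A=(1+\eta)^K.$$
Here $\nu$ measures the quantization noise injected early in a global iteration, and $A$ bounds its later amplification. We assume $\rho\le1$ throughout. This contains the regime $q_1<n-1$ in which [1, Corollary 1] favors intra-set iterations.

**Theorem 1.** *There is an absolute constant $c_1\ge1$ with the following property. Suppose that $1/K\le\eta\le1/2$ and that, for some $\omega\in(0,c_1^{-2})$,*
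$$\nu A^2+\frac{\eta(q_2K+\rho\gamma)}{C}\le\omega. \tag{1}$$
*Then*
$$\mathbb EF(\mathbf w_T)-F^*\le c^T\big(F(\mathbf w_0)-F^*\big)+\frac{1-c^T}{1-c}\,e,$$
*where*
$$c=1-(1-c_1\sqrt\omega)\Big(1-\big(1-\mu\delta(2-\eta)\big)^K\Big),\qquad e=\frac{c_1A^2}{L\sqrt\omega}\Big(G^2+\frac{\eta\sigma^2}{B}\Big).$$

*Proof:* See Appendix A. ∎

*Remark 1.* For small $\omega$, the factor $c$ is close to the guarantee for $K$ steps of exact gradient descent. The error term grows with $A^2$, so the extended range is mainly useful when $G$ is small. We do not claim that $e$ is tight.

To isolate the speed, we now take $G=\sigma=0$, so that $e=0$.

**Definition 2.** An *instance* consists of a dimension, a loss shared by all devices with exact gradients, a non-optimal initial point, and quantizers, all satisfying Assumptions 1–4. The *speed* at learning rate $\mu$ and the *best speed* are
$$\lambda(\mu)=\liminf_{T\to\infty}-\frac1T\ln\sup_{\text{instances}}\frac{\mathbb EF(\mathbf w_T)-F^*}{F(\mathbf w_0)-F^*},\qquad \lambda^*=\sup_{\mu>0}\lambda(\mu).$$
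QHetFed *stalls* at $\mu$ if, for every $T$ and $\zeta\in(0,1)$, some instance satisfies
$$\Pr\Big\{F(\mathbf w_t)-F^*\ge(1-\zeta)\big(F(\mathbf w_0)-F^*\big)\ \text{ for all }t\le T\Big\}\ge1-\zeta.$$

Stalling implies $\lambda(\mu)\le0$.

**Theorem 2.** *There is an absolute constant $c_2$ such that QHetFed stalls in each of the following cases.*

*(a) $C\ge2$, and some $H\ge c_2$ satisfies*
$$\nu\ge\exp(-2H),\qquad \ln A\ge H+c_2\sqrt H,\qquad \kappa\ge c_2H. \tag{2}$$

*(b) $q_2>0$ and $\min\{\eta K,\kappa\}\ge c_2(1+C/q_2)$.*

*Proof:* See Appendix B. ∎

*Remark 2.* Part (a) matches the term $\nu A^2$ in (1) up to $O(\sqrt H)$ in $\ln A$. Part (b) matches the term $\eta q_2K/C$ up to a constant factor. The quantizers in the proof are uniform quantizers with subtractive dither.

**Corollary 1.** *Let $C\ge2$, $q_1>0$ and $P=\ln(n\tau/q_1)$. Let $\tau\to\infty$ with $\gamma\le\sqrt\tau$, $P=o(\tau)$ and $P=o(\kappa)$. If $q_2P/C\to0$, then*
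$$\lambda^*=(1+o(1))\,\frac{\ln(n\tau/q_1)}{\kappa}. \tag{3}$$
*If $q_2/C$ is only assumed to be below a small absolute constant, then $\lambda^*=\Theta(\min\{P,C/q_2\}/\kappa)$.*

*Proof:* Take $\eta=(P-2\ln P)/(2K)$. Then $\eta\to0$ and
$$\nu A^2\le\rho\eta\exp(2\eta K)\le\frac1{2P},\qquad \eta\rho\gamma\le\frac{\rho P}{\sqrt\tau}\le\frac{1+\ln\tau}{\sqrt\tau}.$$
If $q_2P/C\to0$, Theorem 1 applies with $\omega\to0$ and gives $c=1-(1+o(1))P/\kappa$.

For the converse, put $H=P/2+1$. If $\ln A\ge H+c_2\sqrt H$, then $\eta K\ge1$. Since $K\le2\tau$, this gives $\nu\ge\rho/(4\tau)\ge\exp(-2H)$, and the algorithm stalls.

Every other learning rate has $K\ln(1+\eta)\le(1+o(1))P/2=o(K)$. Hence $\eta\to0$ and $\eta K\le(1+o(1))P/2$. The loss $\delta\|\mathbf w\|^2/2$ with identity quantizers then gives
$$\lambda(\mu)\le-2K\ln(1-\eta/\kappa)=(2+o(1))\,\eta K/\kappa. \tag{4}$$
This proves (3).

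For the last claim, apply Theorem 1 with $\omega=1/(4c_1^2)$ and $\eta K=\min\{P/4,\ \omega C/(2q_2)\}$. The converse just proved holds for every $q_2$. When $C/q_2\le P$, Theorem 2(b) and (4) improve it to $O(C/(q_2\kappa))$. ∎

The next corollary gives the precision needed to keep a fixed learning rate as global iterations become longer.

**Corollary 2.** *Fix $\eta\in(0,1/2]$. Let $C\ge2$, $G=\sigma=q_2=0$ and $\kappa\ge c_2K$, with $K$ large. There is a constant $c_3$, depending only on $\eta$, such that QHetFed converges linearly if*
$$\ln(n/q_1)\ge2K\ln(1+\eta)+c_3,$$
*and stalls if*
$$\ln(n/q_1)\le2K\ln(1+\eta)-c_3\sqrt K.$$

*Proof:* Since $\eta\gamma\le A$, the left side of (1) is at most $2\rho A^2$. This gives the first claim. For the second, use $\nu\ge\rho\eta^2$ and $H=\ln A-c_2\sqrt{\ln A}$ in (2). ∎

*Remark 3.* For a fine uniform quantizer, $q_1$ scales as the inverse square of the number of levels. The number of bits per coordinate must therefore grow linearly with $\tau+\gamma$. This holds even for $\tau=1$.

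## III. Comparison with Conventional Settings

The logarithm requires quantization, several sets, and non-convexity together.

**Lemma 1.** *Let $\gamma=1$, $q_2=0$ and $\mu=1/(2L)$. Then $\lambda(\mu)\ge K/(2\kappa)$ if $q_1=0$, or if $C=1$, or if instances are restricted to $\delta$-strongly convex losses.*

*Proof:* Each set performs $K$ unbiased gradient steps whose directions have second moment at most $2\|\nabla F\|^2$. By Assumptions 2 and 4, each step multiplies the expected gap by at most $1-\mu\delta$. In the first two cases, the cloud average changes nothing.

In the third case, let $\mathbf d=\mathbf w-\mathbf w^*$. We have $\|\nabla F\|^2\le L\langle\nabla F,\mathbf d\rangle$ and $\langle\nabla F,\mathbf d\rangle\ge\delta\|\mathbf d\|^2$. Each step therefore multiplies $\mathbb E\|\mathbf d\|^2$ by at most $1-\mu\delta$, and averaging preserves this bound. The relative gap after $T$ global iterations is at most $\kappa(1-\mu\delta)^{KT}$. ∎

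For $\gamma=1$ and $q_2=0$, in the regime of Corollary 1, the speeds compare as follows.

| Setting | Speed per global iteration |
|---|---|
| PL, guarantee of [1] | $O(1/\kappa)$ |
| PL, exact value | $(1+o(1))\ln(n\tau/q_1)/\kappa$ |
| Strongly convex, or $q_1=0$, or $C=1$ | at least $\tau/(2\kappa)$ |

*Remark 4.* For $n=\gamma=1$ and $q_2=0$, the instances of Theorem 2(a) are instances of local SGD on $C$ workers. Their stochastic gradients satisfy the strong growth condition $\mathbb E\|\mathbf g\|^2\le(1+q_1)\|\nabla F\|^2$. The proof of Theorem 1 uses only unbiasedness and variance bounds, so (3) also holds for local SGD under this condition. In the worst case, two workers that average every $K$ steps are slower than one worker alone by a factor of order $K/\ln K$.

## IV. System Optimization

In the delay model of [1], a global iteration takes time $\tau t_1+t_0$, where $t_1=t_{\rm CP}+t_{\rm DE}$ and $t_0=\gamma t_{\rm CP}+t_{\rm EC}$. The three constants are the computation, device-to-edge, and edge-to-cloud times. For a fixed deadline, the leading term of (3) gives the problem
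$$\max_{\tau>0}\ \frac{\ln(n\tau/q_1)}{\tau t_1+t_0}.$$
The derivative has the sign of $t_1+t_0/\tau-t_1\ln(n\tau/q_1)$, which decreases in $\tau$. The unique maximizer is
$$\tau_{\rm opt}=\frac{t_0/t_1}{W\!\big(nt_0/(\mathrm e\,q_1t_1)\big)},$$
where $W$ is the Lambert function. Because (3) is asymptotic, this rule is meant for large $t_0/t_1$. In that regime, the intra-set iterations should occupy only the fraction $1/(1+W)$ of the running time.

## V. Conclusions

Under the PL inequality, quantized intra-set iterations give a logarithmic worst-case gain in speed, and we determined its leading constant. The PL inequality is therefore no substitute for strong convexity when models are averaged infrequently. The results concern a constant learning rate, equal sets, and plain averaging at the cloud. The dimension of the stalling instances grows with $T$. We have not shown that the term $\eta\rho\gamma/C$ in (1) is necessary; it does not affect either corollary.

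## Appendix A: Proof of Theorem 1

Condition on $\mathbf w_t$ and write $\|X\|_E=(\mathbb E\|X\|^2)^{1/2}$. All constants in $O(\cdot)$ are absolute. Put $V=A^2(G^2+\eta\sigma^2/B)/L$.

**Reference path.** Let $\mathbf v_0=\mathbf w_t$, $\mathbf g_i=\nabla F(\mathbf v_i)$ and $\mathbf v_{i+1}=\mathbf v_i-\mu\mathbf g_i$. Define
$$D=\mu\sum_{i<K}\|\mathbf g_i\|^2,\qquad \Gamma=F(\mathbf v_0)-F(\mathbf v_K).$$
Step $i$ lowers $F$ by at least $\mu(1-\eta/2)\|\mathbf g_i\|^2$. Hence
$$D\le2\Gamma,\qquad \Gamma\ge\Big(1-\big(1-\mu\delta(2-\eta)\big)^K\Big)\big(F(\mathbf w_t)-F^*\big). \tag{5}$$

Smoothness gives $\|\mathbf g_{i+1}-\mathbf g_i\|\le\eta\|\mathbf g_i\|$, so $\|\mathbf g_j\|\ge(1-\eta)^{|i-j|}\|\mathbf g_i\|$. For $0\le i\le K$, using $1/K\le\eta\le1/2$,
$$D\ge\mu\|\mathbf g_i\|^2\sum_{k=1}^K(1-\eta)^{2k}\ge\frac{1-\exp(-2)}{6L}\|\mathbf g_i\|^2\ge\frac{\|\mathbf g_i\|^2}{7L}. \tag{6}$$

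**Deviation of a device.** Let $\mathbf d_i$ be the model of a fixed device after $i$ steps, minus $\mathbf v_i$. Given the past, the mean of $\mathbf d_{i+1}$ has norm at most $(1+\eta)\|\mathbf d_i\|+\mu G$. Write its centered part as $\mu\mathbf z_i$. Independence across devices and $(1+q_1)/n\le2$ give
$$\|\mathbf z_i\|_E^2\le\frac{2\sigma^2}{B}+\mathbb 1_{\{i<\tau\}}\,\rho\big(\|\mathbf g_i\|+L\|\mathbf d_i\|_E+G\big)^2.$$

Define
$$\alpha_i=\big((1+\eta)^i-1\big)\frac GL,\qquad \beta_0=0,\qquad \beta_{i+1}^2=(1+\eta)^2\beta_i^2+\mu^2\|\mathbf z_i\|_E^2.$$
Then $\|\mathbf d_i\|_E\le\alpha_i+\beta_i$ by induction, because
$$\|\mathbf d_{i+1}\|_E\le\sqrt{\big(\alpha_{i+1}+(1+\eta)\beta_i\big)^2+\mu^2\|\mathbf z_i\|_E^2}\le\alpha_{i+1}+\beta_{i+1}.$$
Using (6) and $L\alpha_i+G\le AG$, we obtain
$$\beta_{i+1}^2\le(1+\eta)^2\beta_i^2+\frac{2\mu^2\sigma^2}{B}+\mathbb 1_{\{i<\tau\}}\,3\rho\big(\eta^2\beta_i^2+7\mu^2LD+\mu^2A^2G^2\big).$$

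Since $A\ge\max\{1,\eta\tau\}$, condition (1) gives $\rho\eta^2\tau\le\nu A^2\le1$. Thus $(1+3\rho\eta^2)^\tau\le\exp(3)$. Also $\sum_{i<k}(1+\eta)^{-2(i+1)}\le\min\{k,1/\eta\}$. Dividing the recursion by $(1+\eta)^{2(i+1)}$ and unrolling it gives, for $i\le K$,
$$L\beta_i^2\le\exp(3)\Big(\frac{2\eta A^2\sigma^2}{BL}+3\nu A^2\Big(7D+\frac{A^2G^2}{L}\Big)\Big).$$
Consequently, all devices satisfy $\|\mathbf d_i\|_E\le\beta$ for $i\le K$, where $L\beta^2=O(\omega D+V)$.

**Model aggregation.** By Cauchy–Schwarz, $\|\mathbf v_K-\mathbf v_\tau\|^2\le\mu\gamma D$ and $\|\mathbf v_K-\mathbf v_0\|^2\le\mu KD$. The last input of $Q_1$ thus has second moment at most $U=2\mu\gamma D+8\beta^2$. The input of $Q_2$ has second moment at most $2\mu KD+2\beta^2+\rho U$.

The vector $\mathbf d=\mathbf w_{t+1}-\mathbf v_K$ is the sum of the average device deviation and the two averaged quantization errors. Each error is centered given everything before it. Therefore
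$$\|\mathbf d\|_E^2\le\beta^2+\frac{\rho U}{C}+\frac{q_2}{C}\big(2\mu KD+2\beta^2+\rho U\big).$$
By (1) and $\eta K\ge1$, we have $q_2/C\le1$. Hence
$$L\|\mathbf d\|_E^2\le4\omega D+19L\beta^2=O(\omega D+V).$$

**Descent.** Smoothness and Young's inequality give
$$F(\mathbf w_{t+1})\le F(\mathbf v_K)+\frac{\sqrt\omega}{2L}\|\mathbf g_K\|^2+\frac{L}{\sqrt\omega}\|\mathbf d\|^2.$$
With (6) and $D\le2\Gamma$, this yields, for an absolute $c_1$,
$$\mathbb EF(\mathbf w_{t+1})\le F(\mathbf w_t)-(1-c_1\sqrt\omega)\Gamma+c_1V/\sqrt\omega.$$
Inserting (5) and iterating over $t$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

If $\eta>2$, the loss $L\|\mathbf w\|^2/2$ with identity quantizers already stalls. Assume $\eta\le2$.

The model consists of blocks $(x_j,u_j,\mathbf y_j)\in\mathbb R\times\mathbb R\times\mathbb R^m$ for $j=0,\dots,T$. We write $r_j=\|\mathbf y_j\|$ and start from $\mathbf w_0=\mathbf 0$. In part (a), block $t$ begins global iteration $t$ on top of a ridge. The sets descend in orthogonal directions. Their average lands in a region that none of them visited, which raises a new ridge under block $t+1$.

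### 1) Quantizer and high-dimensional limit

We quantize each block separately, as in the bucketed form of QSGD [17]. A block $\mathbf v$ is quantized uniformly with step $\|\mathbf v\|\sqrt{12q/(m+2)}$ and subtractive dither, and a zero block is sent exactly. The coordinate errors are then independent and uniform over a centered interval of one step [18]. Thus
$$Q(\mathbf v)=\mathbf v+\sqrt q\,\|\mathbf v\|\,\boldsymbol\theta,$$
where $\boldsymbol\theta$ is independent of $\mathbf v$ and has i.i.d. centered uniform coordinates of variance $1/(m+2)$. Assumption 1 holds with parameter $q$. An average of $k$ calls on the same input has error $\sqrt{q/k}\,\|\mathbf v\|\bar{\boldsymbol\theta}$, where $\bar{\boldsymbol\theta}=k^{-1/2}\sum_i\boldsymbol\theta_i$.

A run of $T$ global iterations uses finitely many independent vectors $\bar{\boldsymbol\theta}$. As $m\to\infty$, Chebyshev's inequality shows that their Gram matrix tends to the identity and their $x$- and $u$-coordinates tend to zero, in probability.

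The losses below depend only on the numbers $(x_j,u_j,r_j)$, and $\nabla_{\mathbf y_j}F$ equals $\mathbf y_j$ times a continuous function of these numbers. By induction over the steps, each $F(\mathbf w_t)$ is a continuous function of that Gram matrix and those coordinates. This function does not depend on $m$.

Hence $F(\mathbf w_t)$ converges in probability to its value in the *limit dynamics*, where each $\bar{\boldsymbol\theta}$ is a unit vector in the $\mathbf y$-space orthogonal to all the others. It suffices to prove $F(\mathbf w_t)\ge F(\mathbf w_0)>F^*$ for all $t\le T$ in the limit dynamics.

### 2) A family of PL losses

Let $\phi_0,\dots,\phi_T$ be functions that do not depend on any $x_j$ and satisfy $|\phi_j|\le M_0$, for an absolute $M_0\ge20$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-3,3]$, $|\chi'|\le1/(2M_0)$, and support in $[-M_1,M_1]$. Put $M=M_0+M_1$.

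Let $f$ be even, with $f(0)=0$ and $f'(R)=\min\{R,1\}+(R-M)_+$ for $R\ge0$. For $0<\varepsilon\le1$, define
$$F=\sum_{j=0}^Tf(R_j),\qquad R_j=\varepsilon x_j+\chi(\varepsilon x_j)\phi_j. \tag{7}$$
The variable $x_j$ occurs only in $R_j$, and $\partial R_j/\partial x_j\ge\varepsilon/2$. Hence $F^*=0$. Moreover, $f(R)\le|Rf'(R)|\le Mf'(R)^2$, so
$$\|\nabla F\|^2\ge\frac{\varepsilon^2}{4}\sum_jf'(R_j)^2\ge\frac{\varepsilon^2}{4M}F. \tag{8}$$
Thus $F$ is PL with constant $\varepsilon^2/(8M)$. Note also that $|f'(R_j)|\le1$ whenever $\varepsilon x_j$ lies in the support of $\chi$.

### 3) Part (a)

**Construction.** Put $\Lambda=\sqrt H$, which is as large as needed by the choice of $c_2$. Let $\varepsilon^2=1/\Lambda$. Let $Q_2$ be the identity, and let $Q_1$ be the quantizer above with $q=q_1/\Lambda^3$. Write $\rho'=\rho/\Lambda^3$.

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Fix a smooth compactly supported $\psi$ with $\psi(u)=u$ on $[-1,11]$. Let $h(0)=0$ and $h'(r)=\min\{\Lambda r,1,(10-r)_+\}$, so that $0\le h\le10$. Define
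$$a(u,r)=S(u)S(9-r),$$
$$b(u,r)=20-\big(1-S(u)\big)\big(h(r)+\psi(u)S(2r-18)\big)-S(u)\big(10+\psi(u)\big).$$
In (7), take $\phi_0=b(u_0,r_0)$ and $\phi_j=a(u_{j-1},r_{j-1})\,b(u_j,r_j)$ for $j\ge1$.

For $0\le u\le1$, we have $9\le b\le20$ and
$$-\partial_ub\ge\big(1-S(u)\big)S(2r-18)+S(u),\qquad -\partial_rb\ge\big(1-S(u)\big)h'(r). \tag{9}$$
Also, $\partial_ub(0,r)=0$ for $r\le9$, and $\partial_rb=0$ for $r\ge10$. For $1\le u\le11$, we have $b=10-u$.

**Smoothness.** The gradient of $F$ is locally Lipschitz, and almost everywhere
$$\nabla^2F=\sum_j\big(f''(R_j)\nabla R_j\nabla R_j^\top+f'(R_j)\nabla^2R_j\big).$$
The map $\mathbf y\mapsto h(\|\mathbf y\|)$ has gradient norm at most $1$. Its Hessian has eigenvalues $h''(r)$ and $h'(r)/r$, and so has norm at most $\Lambda$.

This Hessian enters $\nabla^2F$ only in the diagonal block of $\mathbf y_j$, with coefficient $-f'(R_j)\,\chi\,a\,(1-S(u_j))$, where $a=1$ for $j=0$. That coefficient has modulus at most $1$. The rest of each summand is bounded by an absolute constant, and each block occurs in at most two summands. Hence $F$ is $(\Lambda+c_0)$-smooth for an absolute $c_0\ge2$.

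Our instance is $LF/(\Lambda+c_0)$. By (8), it satisfies Assumption 4 when $\kappa\ge8M\Lambda(\Lambda+c_0)$, which follows from (2). Running QHetFed on it is equivalent to running it on $F$ with learning rate $\mu'=\eta/(\Lambda+c_0)$. Put $\eta'=\mu'\Lambda\in[\eta/2,\eta]$.

**Invariants.** In the limit dynamics, all sets have the same values $(x_j,u_j,r_j)$. Let $\ell_j$ be the sum of $\mu'f'(R_j)$ over all steps so far. Call block $j$ *spent* if $1\le u_j\le10$, $r_j\le8$ and $R_j\ge0$. We show by induction over the steps that, during global iteration $t$:

1. the blocks $j<t$ are spent;
2. the blocks $j>t$ are zero, while block $t$ starts at zero and keeps $a(u_t,r_t)=0$ and $R_t\ge0$ within each set;
3. $\ell_j\le3\Lambda$ for all $j$.

While these hold, $R_j=0$ for $j>t$, so those blocks have zero gradient and receive no noise. For $j\le t$, the term $f(R_{j+1})$ contributes nothing to the gradient in block $j$. Indeed, $f'(R_{t+1})=0$, and spent blocks have $a=1$ and $\nabla a=0$.

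It follows that, for $j\le t$,
$$\varepsilon x_j=-\ell_j/\Lambda\in[-3,0],\qquad R_j=\varepsilon x_j+b(u_j,r_j).$$
The gradient in block $j$ has norm $O(f'(R_j))$, so its gradient steps have total length $O(\Lambda)$. Quantizing a displacement of length $s$ adds $\rho's^2$ to $r_j^2$ and leaves $x_j,u_j$ unchanged. Therefore
$$\text{over the whole run, quantization adds at most }O(\rho'\Lambda^2)\le1\text{ to }r_j^2. \tag{10}$$

We now follow block $t$ within one set and drop its index. While $u<1$, we have $6\le R\le20$ and hence $f'(R)=1$. By (9), $u$ and $r$ are nondecreasing. Moreover, $u$ stays at zero until $r>9$. This keeps $a(u,r)=0$.

Gradient steps increase $r$ only when $r<10$, and then by $O(\mu')$. Together with (10), this keeps $r<11$.

**Leaving the ridge.** While $r\le1/\Lambda$, a step multiplies $r$ by $1+\eta'$. If it is an intra-set step, quantization then adds at least $\rho'\mu'^2\varepsilon^2$ to $r^2$, because $\partial_xF=\varepsilon$. For any integer $p\ge1$,
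$$\sum_{i=1}^{p}(1+\eta')^{-2i}=\frac{1-(1+\eta')^{-2p}}{\eta'(2+\eta')}\ge\frac{\min\{1,p\eta'\}}{6\eta'}.$$
After $k\ge1/\eta'$ steps of this phase, taking $p=\min\{k,\tau\}$ gives
$$r^2\ge\frac{\rho\eta'\min\{1,\eta'\tau\}}{6\Lambda^6}(1+\eta')^{2k}\ge\frac{\exp(-2H)}{24\Lambda^6}(1+\eta')^{2k}.$$
The phase therefore ends after $k_1$ steps, where
$$k_1\ln(1+\eta')\le H+2\ln\Lambda+4.$$
Since $\eta'/\ln(1+\eta')\le2/\ln3<2$, it contributes $\mu'k_1\le2\Lambda$ to $\ell$.

**Reaching $u=1$.** Suppose $r>1/\Lambda$ and $u<1$. If $S(u)\ge1/2$ or $r\ge9.5$, then (9) shows that a step raises $u$ by at least $\mu'/2$. Otherwise it raises $r$ by at least $\mu'/4$. Since $u+r<12$, this phase ends after $k_2$ steps with $\mu'k_2\le49$.

Both phases fit into one global iteration. Indeed, $(k_1+k_2)\ln(1+\eta')\le\Lambda^2+50\Lambda$. On the other hand, concavity of the logarithm and (2) give
$$K\ln(1+\eta')\ge\frac{\Lambda}{\Lambda+c_0}\ln A\ge\frac{\Lambda(\Lambda^2+c_2\Lambda)}{\Lambda+c_0}\ge\Lambda^2+50\Lambda$$
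for large enough $c_2$.

**Later steps.** Once $u\ge1$, we have $R=\varepsilon x+10-u$, which is initially positive. A gradient step leaves $\mathbf y$ unchanged, raises $u$ by $\mu'f'(R)$, and lowers $R$ by $\mu'(1+\varepsilon^2)f'(R)\le R$.

Thus $R\ge0$ and $u\le10$ for the rest of the run, and all these steps together add at most $10$ to $\ell$. In total, $\ell\le2\Lambda+59\le3\Lambda$, which is invariant 3.

**Cloud aggregation.** Block $t$ started at zero, so its $\mathbf y$-part in each set lies in the span of that set's noise vectors. These $C$ vectors are mutually orthogonal. Their average therefore has $r^2\le121/C\le60.5$, while $x$ and $u$ are unchanged.

Later averages cannot increase $r$, by the triangle inequality. By (10), $r^2\le61.5<64$ for the rest of the run. Block $t$ is now spent and remains so, which closes the induction.

At every $\mathbf w_t$ with $t\le T$, we thus have $R_t=b(0,0)=20$. Hence $F(\mathbf w_t)\ge f(20)=F(\mathbf w_0)$.

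### 4) Part (b)

Let $Q_1$ be the identity, and let $Q_2$ be the dithered quantizer with $q=q_2$. In (7), take
$$\phi_0=1,\qquad \phi_j=S(2r_{j-1}-1),\qquad \varepsilon^2=\min\{1,\ q_2/(4C)\}.$$
This loss is $c_0$-smooth, after enlarging $c_0$ if needed. We use the instance $LF/c_0$, which corresponds to $\mu'=\eta/c_0\le1$. For large $c_2$, the hypothesis and (8) give Assumption 4 and $\mu'\varepsilon^2K\ge1$.

Suppose that at $\mathbf w_t$ the blocks $j\ge t$ are zero, and the blocks $j<t$ have $r_j\ge1$ and $\varepsilon x_j\in[-1,0]$. This holds for $t=0$. Then $R_t=1$ and $R_j=0$ for $j>t$.

All sets follow the same path. Only the $x_j$ move, and each step multiplies every $R_j$ by $1-\mu'\varepsilon^2$. The coordinate $x_t$ travels a distance
$$\frac{1-(1-\mu'\varepsilon^2)^K}{\varepsilon}\ge\frac1{2\varepsilon}.$$
In the limit dynamics, the averaged backhaul error then gives $r_t^2\ge q_2/(4C\varepsilon^2)\ge1$. It can only increase the earlier radii, and it leaves the later blocks at zero. The supposition therefore holds at $\mathbf w_{t+1}$. Hence $F(\mathbf w_t)\ge f(1)=F(\mathbf w_0)$ for all $t\le T$. ∎
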